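\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs,mathtools}
\usepackage{tikz}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\Z{{\mathbb{Z}}}
\def\C{{\mathbb{C}}}
\def\N{{\mathbb{N}}}
\def\M{{\mathbf{M}}}
\def\z{{\mathbf{z}}}
\def\y{{\mathbf{y}}}
\def\e{{\mathbf{e}}}
\def\ba{{\mathbf{a}}}
\def\bb{{\mathbf{b}}}
\def\bc{{\mathbf{c}}}
\def\bz{{\mathbf{0}}}
\def\b{{\boldsymbol{\beta}}}
\def\g{{\boldsymbol{\gamma}}}
\def\bmu{{\boldsymbol{\mu}}}
\def\bnu{{\boldsymbol{\nu}}}
\def\bd{{\boldsymbol{\delta}}}
\def\bze{{\boldsymbol{\zeta}}}
\def\bth{{\boldsymbol{\theta}}}
\def\A{{\mathscr{A}}}
\def\CC{{\mathscr{C}}}
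\def\E{{\mathscr{E}}}
\def\PP{{\mathscr{P}}}
\def\ts{{\mathrm{ts}}}
\def\qs{q_{\mathrm{start}}}
\def\qh{q_{\mathrm{halt}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\mb}{mb}

\begin{document}

\title[Limits of Term Sparsity in Complex Polynomial Optimization]{Limits of Term Sparsity in Complex Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how far the known guarantees for the complex TSSOS hierarchy with the maximal chordal extension can be strengthened. As the relaxation order $d$ and the sparse order $k$ grow, the blocks of this hierarchy increase to a partition of all monomials, which is known to refine the partition given by sign symmetries. We prove that this limit can be {\em undecidable}. There is a problem on a product of unit balls, described by quartic inequalities, for which every block has size at most four and yet no algorithm decides whether two given monomials ever share a block. For problems of this form it is also undecidable whether the block sizes stay bounded. By contrast, if the constraints are Archimedean in the Hermitian sense and no variable vanishes identically on the feasible set, then the limit is exactly the partition given by phase symmetries. Finally, the worst-case sparse order needed to recover the dense bound in $n$ variables is $\Theta(d^n)$ for fixed $n$, and $2^{\Theta(n)}$ for $d=n+2$. These lower bounds come from Archimedean problems on the torus with binomial equality constraints.
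\end{abstract}

\maketitle

\section{Introduction}
We are concerned with complex polynomial optimization problems (CPOPs) of the form
\begin{equation}\label{cpop}
(\textrm{Q}):\quad
\begin{cases}
\inf_{\z\in\C^n} &f(\z,\bar{\z})\\
\textrm{s.t.}&g_j(\z,\bar{\z})\ge0,\quad j=1,\ldots,m,
\end{cases}
\end{equation}
where $f$ and $g_1,\ldots,g_m\ne0$ are real-valued polynomials in $\z=(z_1,\ldots,z_n)$ and $\bar{\z}$. An equality constraint is treated as a pair of inequalities.

Lower bounds for \eqref{cpop} are provided by the moment-Hermitian sum of squares (HSOS) hierarchy of Josz and Molzahn \cite{JM}, a complex counterpart of Lasserre's hierarchy \cite{Las}. To reduce its cost, Wang and Magron \cite{WM} carried the term sparsity method of \cite{TSSOS,chordal} over to complex variables. At each relaxation order $d$, their {\em complex TSSOS hierarchy} runs $k$ rounds of a graph iteration on the monomials and keeps only the resulting blocks of the moment and localizing matrices. They established two structural results. First, with the maximal chordal extension, the dense bound of order $d$ is recovered after finitely many rounds \cite[Theorem 3.7]{WM}. Second, the blocks refine the partition given by the sign symmetries of the problem \cite[Theorem 3.9]{WM}.

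Each result raises a question. The first gives no estimate for the number of rounds. The second does not say what the blocks are. For real variables the limiting blocks are described by sign symmetries \cite[Section 6]{TSSOS}, but \cite[Example 3.10]{WM} shows that the complex blocks can be strictly finer. One may suspect that signs should simply be replaced by arbitrary phases, or by some richer invariant of the supports. We show that phases are the right answer under an Archimedean assumption, and that no computable invariant is the right answer in general.

{\bf Contribution.} For the hierarchy with the maximal chordal extension, we obtain three results.
\begin{enumerate}
\item[1)] The limiting block structure (as $d,k\to\infty$) can be undecidable. We construct one CPOP, on a product of unit balls described by quartic inequalities, whose blocks never have more than four elements and for which no algorithm decides whether two monomials ever share a block. For CPOPs of this form, no algorithm decides whether the block sizes stay bounded (Theorem \ref{thm-undec}).
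\item[2)] The limiting block structure is the one given by phase symmetries if the problem has a ball constraint. The same holds if the constraints are Archimedean in the Hermitian sense and no variable vanishes identically on the feasible set (Theorem \ref{thm-phase}). If either of these last two assumptions is dropped, the limit can again be undecidable.
\item[3)] Sparse order $2\binom{n+d}{n}$ always suffices to recover the dense bound, and for fixed $n$ this is optimal up to a constant factor (Corollary \ref{cor-order}). There are also Archimedean problems of degree five whose dense relaxation of order $n+2$ is exact, while the sparse relaxations of {\em every} order have a gap of at least $2$ for all $k<2^{n-1}$ (Theorem \ref{thm-slow}).
\end{enumerate}

The closest earlier results are those of \cite{WM,TSSOS} recalled above. That symmetries produce blocks is classical \cite{GP}, and invariance under phases is used in \cite{JM,BL}. The new part of 2) is the converse, namely that nothing finer survives in the limit. The recent papers \cite{KMMW,BS} combine term sparsity with finite symmetry groups in the real setting. Our constructions borrow from rewriting theory. Encoding the configurations of a counter machine by monomials, and creating long derivations with binomial relations, go back to Mayr and Meyer \cite{MM}. Using determinism to control a symmetric rewriting system goes back to Post \cite{Post}. However, the word problem studied in \cite{MM} is decidable. Undecidability arises here because the iteration moves {\em pairs} of monomials, and does so only through their common factors.

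Section \ref{prelim} recalls the hierarchy and the facts on counter machines that we need. The limiting block structure is studied in Section \ref{blocks} and the sparse order in Section \ref{order}. Section \ref{cons} concludes.

\section{Notation and preliminaries}\label{prelim}
We write $\N=\{0,1,\ldots\}$, $[n]=\{1,\ldots,n\}$, $|\b|=\sum_i\beta_i$ and $\N^n_d=\{\b\in\N^n\mid|\b|\le d\}$. The unit vectors are $\e_1,\ldots,\e_n$, and a monomial $\z^{\b}$ is identified with its exponent $\b$. The support of $g=\sum g_{\ba,\bb}\z^{\ba}\bar{\z}^{\bb}$ is $\supp(g)=\{(\ba,\bb)\mid g_{\ba,\bb}\ne0\}$. If $g$ is real-valued, then $\supp(g)$ is invariant under $(\ba,\bb)\mapsto(\bb,\ba)$. For CPOP \eqref{cpop}, put $g_0\coloneqq1$ and
\begin{equation*}
\A\coloneqq\supp(f)\cup\bigcup_{j=1}^m\supp(g_j),\qquad
\E_j\coloneqq\{\ba\mid(\ba,\bb)\in\supp(g_j)\textrm{ for some }\bb\}.
\end{equation*}
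Let $d_j\coloneqq\max\{|\ba|:\ba\in\E_j\}$ and $d_{\min}\coloneqq\max\{|\ba|:(\ba,\bb)\in\A\}$.

An {\em HSOS} is a finite sum of polynomials $|p|^2$ with $p\in\C[\z]$. We call the constraints {\em Archimedean} (in the Hermitian sense) if
\begin{equation}\label{arch}
R-\sum_{i=1}^n|z_i|^2=\sum_{j=0}^m\sigma_jg_j
\end{equation}
for some $R>0$ and some HSOS $\sigma_0,\ldots,\sigma_m$.

\subsection{The complex TSSOS hierarchy}
A sequence $\y=(y_{\b,\g})$ with $y_{\b,\g}=\bar{y}_{\g,\b}$ defines a linear functional by $L_{\y}(\z^{\b}\bar{\z}^{\g})=y_{\b,\g}$. Let $\M_r(g\y)$ be the matrix with entries $L_{\y}(g\,\z^{\b}\bar{\z}^{\g})$ for $\b,\g\in\N^n_r$. The dense bound of order $d\ge d_{\min}$ is
\begin{equation}\label{dense}
\rho_d\coloneqq\inf\{L_{\y}(f)\mid y_{\bz,\bz}=1,\ \M_{d-d_j}(g_j\y)\succeq0,\ j=0,\ldots,m\}.
\end{equation}

The iteration of \cite[Section 3.2]{WM} starts from $\CC_d^{(0)}\coloneqq\A\cup\{(\b,\b)\mid\b\in\N^n_d\}$. For $k\ge1$ and $0\le j\le m$, let $F_{d,j}^{(k)}$ be the graph on $\N^n_{d-d_j}$ in which distinct nodes $\b,\g$ are adjacent when
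\begin{equation}\label{edge}
(\b+\ba,\g+\bb)\in\CC_d^{(k-1)}\quad\textrm{for some }(\ba,\bb)\in\supp(g_j).
\end{equation}
Let $G_{d,j}^{(k)}$ be a chordal extension of $F_{d,j}^{(k)}$, and set
\begin{equation}\label{supp}
\CC_d^{(k)}\coloneqq\bigcup_{j=0}^m\left\{(\b+\ba,\g+\bb)\;\middle|\;
\begin{array}{l}
(\ba,\bb)\in\supp(g_j),\ \b,\g\in\N^n_{d-d_j},\\
\b=\g\textrm{ or }\{\b,\g\}\in E(G_{d,j}^{(k)})
\end{array}\right\}.
\end{equation}
The sparse bound $\rho^{\ts}_{d,k}$ is defined like \eqref{dense}, with a weaker matrix constraint: the entries of $\M_{d-d_j}(g_j\y)$ on the diagonal and on the edges of $G_{d,j}^{(k)}$ must have a positive semidefinite (PSD) completion.

Except in Remark \ref{rem-chordal}, we always use the {\em maximal chordal extension}, which turns each connected component into a clique. These cliques are the {\em blocks}, and $\mb(d,k)$ denotes the largest size of a block of $G_{d,0}^{(k)},\ldots,G_{d,m}^{(k)}$. The graphs increase with both $d$ and $k$; see the proof of \cite[Theorem 3.6]{WM}.

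\begin{theorem}[\cite{WM}, Theorem 3.7]\label{thm-wm}
For each $d\ge d_{\min}$, one has $\rho^{\ts}_{d,k}=\rho_d$ for all sufficiently large $k$.
\end{theorem}

Let $P_d^{(k)}\subseteq\N^n_d\times\N^n_d$ be the equivalence relation whose classes are the blocks of $G_{d,0}^{(k)}$. Taking $j=0$ in \eqref{edge} and \eqref{supp} gives
\begin{equation}\label{sandwich}
P_d^{(k)}\subseteq\CC_d^{(k)}\subseteq P_d^{(k+1)}.
\end{equation}
We write $\b\sim\g$ if $(\b,\g)\in P_d^{(k)}$ for some $d,k$, or equivalently if $(\b,\g)\in\CC_d^{(k)}$ for some $d,k$. By monotonicity, $\sim$ is an equivalence relation on $\N^n$, and any finite subset of a class lies in a single block once $d$ and $k$ are large. We call $\sim$ the {\em limiting block structure}.

\subsection{Counter machines}\label{machines}
A {\em two-counter machine} has finitely many states and finitely many transitions. A {\em configuration} is a pair $(q,\bc)$ of a state $q$ and a vector $\bc\in\N^2$. A transition $\tau$ has a source state $q_\tau^-$, a target state $q_\tau^+$, two vectors $\bd_\tau^-,\bd_\tau^+\in\N^2$ and a set $N_\tau\subseteq\N^2$. It is of one of the following types, where $i\in\{1,2\}$.
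\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
type&$\bd_\tau^-$&$\bd_\tau^+$&$N_\tau$\\
\hline
increment&$\bz$&$\e_i$&$\N^2$\\
decrement&$\e_i$&$\bz$&$\N^2$\\
zero test&$\bz$&$\bz$&$\{\bmu\mid\mu_i=0\}$\\
\hline
\end{tabular}
\end{center}
For each $\bmu\in N_\tau$, the configuration $(q_\tau^+,\bmu+\bd_\tau^+)$ is a {\em successor} of $(q_\tau^-,\bmu+\bd_\tau^-)$. The machine is {\em deterministic} if every configuration has at most one successor. The {\em run} of a configuration is then obtained by taking successors for as long as possible.

\begin{theorem}[Minsky \cite{Minsky}]\label{thm-minsky}
For every recursively enumerable set $S\subseteq\N$ there is a deterministic two-counter machine with states $\qs$ and $\qh$ such that no transition has source $\qh$, and the run of $(\qs,(2^\ell,0))$ ends at $(\qh,\bz)$ if $\ell\in S$ and is infinite if $\ell\notin S$.
\end{theorem}

In this formulation, loops that empty the counters have been appended to Minsky's machine. The {\em configuration graph} is the undirected graph that joins each configuration to its successors. In a deterministic machine, the runs of two adjacent configurations are either both infinite or end at the same configuration. Hence the same is true of any two configurations in one connected component.

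\section{The limiting block structure}\label{blocks}
We first describe $\sim$ by three closure rules, and then use the rules in two opposite directions.

\subsection{Closure rules}
\begin{lemma}\label{lem-rules}
Consider CPOP \eqref{cpop}. The relation $\sim$ is the smallest equivalence relation $\approx$ on $\N^n$ such that, for all $j\in[m]$ and $\b,\g\in\N^n$:
\begin{enumerate}
\item[(C1)] $\ba\approx\bb$ for all $(\ba,\bb)\in\supp(f)$;
\item[(C2)] $\b+\ba\approx\b+\bb$ for all $(\ba,\bb)\in\supp(g_j)$;
\item[(C3)] $\b+\ba\approx\g+\ba$ implies $\b+\ba'\approx\g+\ba'$ for all $\ba,\ba'\in\E_j$.
\end{enumerate}
Moreover, $\sup_{d,k}\mb(d,k)$ equals the supremum of the sizes of the classes of $\sim$.
\end{lemma}
\begin{proof}
The pairs in (C1) lie in $\CC_d^{(0)}$, and those in (C2) lie in $\CC_d^{(1)}$ for large $d$. So $\sim$ satisfies these two rules. For (C3), let $\b\ne\g$ and $\b+\ba\sim\g+\ba$, and choose $\bb,\bb'$ with $(\ba,\bb),(\ba',\bb')\in\supp(g_j)$. By (C2) we have $\b+\ba\sim\g+\bb$, so $\{\b,\g\}$ is an edge of $G_{d,j}^{(k)}$ for large $d,k$. Then \eqref{supp} and (C2) give $\b+\ba'\sim\g+\bb'\sim\g+\ba'$.

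Now let $\approx$ be an equivalence relation satisfying the three rules. For $0\le j\le m$, write $\b\approx_j\g$ if $\b+\ba\approx\g+\ba$, where $\ba\in\E_j$. This is an equivalence relation, and by (C3) it does not depend on $\ba$. By (C2), for every $(\ba,\bb)\in\supp(g_j)$,
\begin{equation}\label{local}
\b\approx_j\g\iff\b+\ba\approx\g+\bb.
\end{equation}
We prove by induction on $k$ that $\CC_d^{(k)}$ is contained in $\approx$. For $k=0$ this follows from (C1) and (C2). If it holds for $k-1$, then by \eqref{edge} and \eqref{local} the two ends of any edge of $F_{d,j}^{(k)}$ are $\approx_j$-equivalent. So each block of $G_{d,j}^{(k)}$ lies in a class of $\approx_j$, and \eqref{supp} and \eqref{local} give the claim for $k$. Hence $\sim$ is contained in $\approx$.

Applied to $\sim$ itself, this argument shows that for $\ba\in\E_j$ the map $\b\mapsto\b+\ba$ embeds each block of $G_{d,j}^{(k)}$ in a class of $\sim$. Conversely, each finite subset of a class lies in a block. This proves the last assertion.
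\end{proof}

\subsection{Phase symmetry}
A {\em phase symmetry} of $\A$ is a vector $\bth\in\C^n$ with $|\theta_1|=\cdots=|\theta_n|=1$ and $\bth^{\ba}=\bth^{\bb}$ for all $(\ba,\bb)\in\A$. The sign symmetries are the phase symmetries with entries $\pm1$. Let $\Lambda$ be the subgroup of $\Z^n$ generated by $\{\ba-\bb\mid(\ba,\bb)\in\A\}$. The phase symmetries are the characters of $\Z^n/\Lambda$, so $\bth^{\b}=\bth^{\g}$ holds for all of them if and only if $\b-\g\in\Lambda$. This condition can be tested in polynomial time \cite{KB}.

\begin{theorem}\label{thm-phase}
Consider CPOP \eqref{cpop}, and assume one of the following:
\begin{enumerate}
\item[(a)] for each $i\in[n]$, some $g_j$ contains both a nonzero constant term and the monomial $|z_i|^2$ (as happens with a ball constraint);
\item[(b)] the constraints are Archimedean, and for each $i\in[n]$ there is a feasible point whose $i$-th coordinate is nonzero.
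\end{enumerate}
Then $\b\sim\g$ if and only if $\b-\g\in\Lambda$.
\end{theorem}
\begin{proof}
The relation $\b-\g\in\Lambda$ satisfies (C1)--(C3), which gives the ``only if'' part. For the converse, let $\equiv$ be the equivalence relation on $\N^n$ generated by
\begin{equation*}
\bnu+\ba\equiv\bnu+\ba',\qquad\bnu\in\N^n,\ j\in[m],\ \ba,\ba'\in\E_j.
\end{equation*}

We claim that $\e_i\equiv\bz$ for each $i$. Under (a) this is immediate. Under (b), let $B$ be the $\equiv$-class of $\e_i$ and let $\bze$ be a feasible point with $\zeta_i\ne0$. Set $y_{\b,\g}\coloneqq\bze^{\b}\bar{\bze}^{\g}$ if $\b,\g\in B$, and $y_{\b,\g}\coloneqq0$ otherwise. For $0\le j\le m$, the set $B_j\coloneqq\{\b\in\N^n\mid\b+\ba\in B\}$ does not depend on the choice of $\ba\in\E_j$. Hence, for every $p=\sum_{\b}p_{\b}\z^{\b}$,
\begin{equation*}
L_{\y}(|p|^2g_j)=g_j(\bze,\bar{\bze})\,\Big|\sum_{\b\in B_j}p_{\b}\bze^{\b}\Big|^2\ge0.
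\end{equation*}
Applying $L_{\y}$ to \eqref{arch} gives $R\,y_{\bz,\bz}\ge y_{\e_i,\e_i}=|\zeta_i|^2>0$. Thus $\bz\in B$, as claimed.

By (C3) applied to $\b+\bnu$ and $\g+\bnu$, the truth of $\b+\bmu\sim\g+\bmu$ depends only on $\b$, $\g$ and the $\equiv$-class of $\bmu$. So $\b\sim\g$ is equivalent to $\b+\e_i\sim\g+\e_i$, and therefore
\begin{equation}\label{cancel}
\b\sim\g\iff\b+\bmu\sim\g+\bmu\qquad\textrm{for all }\b,\g,\bmu\in\N^n.
\end{equation}
Suppose that $\b-\g\in\Lambda$. Since $\A$ is symmetric, $\b-\g=\sum_r(\ba_r-\bb_r)$ for a finite list of pairs $(\ba_r,\bb_r)\in\A$. We have $\ba_r\sim\bb_r$, so repeated use of \eqref{cancel} yields
\begin{equation*}
\b+\sum_r\bb_r=\g+\sum_r\ba_r\sim\g+\sum_r\bb_r.
\end{equation*}
One more use of \eqref{cancel} gives $\b\sim\g$.
\end{proof}

\begin{example}
In \cite[Example 3.10]{WM}, the polynomial $z_1+\bar{z}_1$ is minimized over the unit ball of $\C^2$. Here $\Lambda=\Z\e_1$, so two monomials are equivalent exactly when they have the same degree in $z_2$. This explains why $z_2^2$ is separated from $1$ in that example, although no sign symmetry separates them.
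\end{example}

\subsection{Undecidability}
We say that a CPOP has {\em quartic ball form} if its variables are partitioned into groups and its constraints are
\begin{equation}\label{quartic}
\|\z_W\|^2-\|\z_W\|^4\ge0\quad\textrm{for each group }W,\qquad\textrm{where }\|\z_W\|^2\coloneqq\sum_{z\in W}|z|^2.
\end{equation}
The feasible set is a product of closed unit balls. With the usual description $1-\|\z_W\|^2\ge0$ of the same set, Theorem \ref{thm-phase} would apply. The description \eqref{quartic} behaves very differently.

\begin{theorem}\label{thm-undec}
Consider CPOPs in quartic ball form whose objective has integer coefficients and degree at most $9$. With the maximal chordal extension, the following hold:
\begin{enumerate}
\item[(i)] There is such a CPOP for which $\mb(d,k)\le4$ for all $d,k$, and for which no algorithm decides, given $\b$ and $\g$, whether $\b\sim\g$.
\item[(ii)] No algorithm decides, given such a CPOP, whether $\sup_{d,k}\mb(d,k)$ is finite. This remains true under the promise that the supremum is either at most $4$ or infinite.
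\end{enumerate}
\end{theorem}

The idea is to store a configuration of a machine in a pair of monomials. The state is recorded in their common factor. The counters are recorded twice, in two disjoint sets of variables, so that (C3) cannot alter them. Completing a connected component then performs one step of the machine.

We begin by specializing Lemma \ref{lem-rules} to \eqref{quartic}. These constraints have only diagonal terms, so (C2) is vacuous. For the constraint of a group $W$, the set $\E_j$ consists of all monomials of degree $1$ or $2$ in $W$. Any two nonconstant monomials in $W$ are linked by a sequence of steps, each of which replaces a factor of degree $1$ or $2$ by another such factor. Hence (C3) is equivalent to the rule
\begin{equation}\label{star}
wA\approx wB\ \Longrightarrow\ w'A\approx w'B,
\end{equation}
where $A,B$ are arbitrary monomials and $w,w'$ are nonconstant monomials in the variables of one and the same group.

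\vspace{0.5em}
\noindent{\bf The construction.} Fix a two-counter machine and a configuration $(q_0,\bc_0)$. Let $\Gamma$ be the connected component of $(q_0,\bc_0)$ in the configuration graph. Introduce distinct variables
\begin{equation*}
u_q,v_q\ \ (q\textrm{ a state}),\qquad s_\tau,t_\tau\ \ (\tau\textrm{ a transition}),\qquad p_l,x_{l,1},x_{l,2}\ \ (l=0,1).
\end{equation*}
Each of the last six variables forms a group by itself. The other groups are
\begin{equation*}
W_q\coloneqq\{u_q,v_q\}\cup\{s_\tau\mid q_\tau^-=q\}\cup\{t_\tau\mid q_\tau^+=q\},
\end{equation*}
one for each state $q$. For $\bc\in\N^2$ put $X_l(\bc)\coloneqq p_l\,x_{l,1}^{c_1}x_{l,2}^{c_2}$, and for $\bmu\in N_\tau$ put
\begin{equation*}
S_l(\tau,\bmu)\coloneqq s_\tau X_l(\bmu+\bd_\tau^-),\qquad T_l(\tau,\bmu)\coloneqq t_\tau X_l(\bmu+\bd_\tau^+).
\end{equation*}
Let $\PP$ be the finite set that consists of the pair $\{u_{q_0}X_0(\bc_0),\,u_{q_0}X_1(\bc_0)\}$ and the pairs
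\begin{equation*}
\{S_l(\tau,\bmu),\,T_l(\tau,\bmu)\},\qquad\tau\textrm{ a transition},\ \bmu\in N_\tau\cap\{0,1\}^2,\ l\in\{0,1\}.
\end{equation*}
The constraints are \eqref{quartic}, and the objective is
\begin{equation}\label{obj}
f\coloneqq\sum_{\{A,B\}\in\PP}(A\bar{B}+\bar{A}B).
\end{equation}
If $\bc_0=\bz$, then $\deg(f)\le9$.

\begin{proposition}\label{prop-sim}
For the CPOP just constructed, two distinct monomials are $\sim$-equivalent if and only if they form a pair of one of the following types:
\begin{enumerate}
\item[(E1)] $\{wX_0(\bc),\,wX_1(\bc)\}$, where $(q,\bc)\in\Gamma$ and $w$ is a nonconstant monomial in $W_q$;
\item[(E2)] $\{p_l^rS_l(\tau,\bmu),\,p_l^rT_l(\tau,\bmu)\}$, where $\bmu\in N_\tau$, $l\in\{0,1\}$ and $r\in\N$;
\item[(E3)] $\{S_l(\tau,\bmu),\,T_{1-l}(\tau,\bmu)\}$, where $\bmu\in N_\tau$, $l\in\{0,1\}$ and $(q_\tau^-,\bmu+\bd_\tau^-)\in\Gamma$.
\end{enumerate}
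Every class of $\sim$ has at most four elements.
\end{proposition}

\begin{figure}[htbp]
\centering
\begin{tikzpicture}
\node (a) at (0,1.8) {$S_0(\tau,\bmu)$};
\node (b) at (4.5,1.8) {$T_0(\tau,\bmu)$};
\node (c) at (0,0) {$S_1(\tau,\bmu)$};
\node (d) at (4.5,0) {$T_1(\tau,\bmu)$};
\draw (a)--node[above]{\small(E2)}(b);
\draw (c)--node[below]{\small(E2)}(d);
\draw[very thick] (a)--node[left]{\small(E1)}(c);
\draw[very thick] (b)--node[right]{\small(E1)}(d);
\draw[dotted] (a)--(d);
\draw[dotted] (b)--(c);
\end{tikzpicture}
\caption{One step of the machine. Given the horizontal edges, either vertical edge creates the other. The dotted edges have type (E3).}\label{fig}
\end{figure}

\begin{proof}
Write $A\approx B$ if $A=B$ or $\{A,B\}$ has one of the three types. We show that $\approx$ is the smallest equivalence relation that contains $\PP$ and satisfies \eqref{star}. The result then follows from Lemma \ref{lem-rules}.

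{\em Step 1: $\approx$ is an equivalence relation with classes of size at most four.} Within each type, the parameters of a pair can be read off from either of its members. So a monomial lies in at most one pair of each type. Call
\begin{equation*}
\{S_0(\tau,\bmu),\,S_1(\tau,\bmu),\,T_0(\tau,\bmu),\,T_1(\tau,\bmu)\},\qquad\bmu\in N_\tau,
\end{equation*}
an {\em active square} if $(q_\tau^-,\bmu+\bd_\tau^-)\in\Gamma$. As $\Gamma$ is a connected component, this is equivalent to $(q_\tau^+,\bmu+\bd_\tau^+)\in\Gamma$. Each member of an active square is paired with the other three, once by each type (Figure \ref{fig}), and so has no further partner.

Every pair of type (E3) lies in an active square. Suppose that a monomial lies both in a pair of type (E1) and in a pair of type (E2). Comparing exponents gives $r=0$, and either $w=s_\tau$ and $(q,\bc)=(q_\tau^-,\bmu+\bd_\tau^-)$, or $w=t_\tau$ and $(q,\bc)=(q_\tau^+,\bmu+\bd_\tau^+)$. In both cases the monomial belongs to an active square. So every monomial outside the active squares has at most one partner, which is also outside them. This completes Step 1.

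{\em Step 2: $\approx$ contains $\PP$ and satisfies \eqref{star}.} The pairs in $\PP$ have type (E1) or (E2). An application of \eqref{star} changes only the greatest common divisor of a pair. For one group, it replaces the part of this divisor that belongs to the group, which must be nonconstant, by another nonconstant monomial in that group. For type (E1) the divisor is $w$, and the new pair again has type (E1). For type (E2) the divisor is $p_l^{r+1}x_{l,1}^{\mu_1}x_{l,2}^{\mu_2}$, because one of $\bd_\tau^-,\bd_\tau^+$ is zero. The rule replaces a positive exponent here by another positive exponent. This preserves the condition $\bmu\in N_\tau$, so the new pair has type (E2). For type (E3) the divisor is $1$ and the rule does not apply.

{\em Step 3: minimality.} Let $\approx'$ be an equivalence relation that contains $\PP$ and satisfies \eqref{star}. For $\bmu\in N_\tau$, the $0/1$ vector with the same zero entries also lies in $N_\tau$. Starting from the corresponding pair in $\PP$ and applying \eqref{star} to the groups $\{p_l\},\{x_{l,1}\},\{x_{l,2}\}$, we see that $\approx'$ contains all pairs of type (E2).

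Call $(q,\bc)$ {\em marked} if $wX_0(\bc)\approx'wX_1(\bc)$ for some nonconstant monomial $w$ in $W_q$. By \eqref{star}, this then holds for all such $w$. The configuration $(q_0,\bc_0)$ is marked. For $\bmu\in N_\tau$, the pairs of type (E2) and transitivity give
\begin{equation*}
S_0(\tau,\bmu)\approx'S_1(\tau,\bmu)\iff T_0(\tau,\bmu)\approx'T_1(\tau,\bmu).
\end{equation*}
That is, $(q_\tau^-,\bmu+\bd_\tau^-)$ is marked if and only if $(q_\tau^+,\bmu+\bd_\tau^+)$ is. Hence every configuration in $\Gamma$ is marked, and $\approx'$ contains all pairs of type (E1). The pairs of type (E3) follow by transitivity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-undec}]
Fix an undecidable recursively enumerable set $S\subseteq\N$, and take the machine given by Theorem \ref{thm-minsky}.

(i). Apply the construction with $(q_0,\bc_0)=(\qh,\bz)$. By Section \ref{machines}, $\Gamma$ is the set of configurations whose run ends at $(\qh,\bz)$. By Proposition \ref{prop-sim} and Lemma \ref{lem-rules}, we have $\mb(d,k)\le4$ for all $d,k$. The variable $u_{\qs}$ occurs only in pairs of type (E1), so
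\begin{equation*}
u_{\qs}\,p_0\,x_{0,1}^{2^\ell}\ \sim\ u_{\qs}\,p_1\,x_{1,1}^{2^\ell}\iff\ell\in S.
\end{equation*}
Thus $\sim$ is undecidable.

(ii). Given $\ell\in\N$, add to the machine a chain of $2^\ell$ increments of the first counter, leading from a new state $q_0$ through new states to $\qs$. Apply the construction with $(q_0,\bz)$. Write $u=u_{\qh}$ and $v=v_{\qh}$, and add the pair $\{u^2p_0,\,uvp_1\}$ to the set $\PP$ in \eqref{obj}. The resulting CPOP is computable from $\ell$, and its objective has degree at most $9$. By Lemma \ref{lem-rules}, Step 3 above and \eqref{star}, its relation $\sim$ contains the pairs of types (E1)--(E3), as well as the pairs
\begin{enumerate}
\item[(E4)] $\{wup_0,\,wvp_1\}$, where $w$ is a nonconstant monomial in $W_{\qh}$.
\end{enumerate}

Suppose that $\ell\notin S$. Then every configuration in $\Gamma$ has an infinite run, so none has state $\qh$. Consequently, monomials in pairs of types (E1)--(E3) have degree at most one in the variables of $W_{\qh}$, whereas those in pairs of type (E4) have degree at least two. The pairs of type (E4) are also mutually disjoint. So the four types together define an equivalence relation with classes of size at most four. It satisfies \eqref{star}, by Step 2 and because the greatest common divisor of a pair of type (E4) is $w$. By Lemma \ref{lem-rules} it equals $\sim$, and $\mb(d,k)\le4$ for all $d,k$.

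Suppose that $\ell\in S$. Then $(\qh,\bz)\in\Gamma$. For every nonconstant monomial $w$ in $u,v$, the types (E4) and (E1) give
\begin{equation*}
wup_0\sim wvp_1\sim wvp_0.
\end{equation*}
Hence, for each $r\ge2$, the $r+1$ monomials $u^iv^{r-i}p_0$ with $0\le i\le r$ lie in one class, and $\sup_{d,k}\mb(d,k)=\infty$. An algorithm that distinguishes the two cases would therefore decide $S$.
\end{proof}

\begin{remark}
For the CPOP in Theorem \ref{thm-undec}(i), no computable function of $(\b,\g)$ bounds the first relaxation order at which equivalent monomials $\b,\g$ share a block. Otherwise one could decide $\sim$ by running the iteration at that order until it stabilizes.
\end{remark}

\begin{remark}
Both conditions in Theorem \ref{thm-phase}(b) are needed. The CPOP in Theorem \ref{thm-undec}(i) satisfies the second one. It is even Archimedean in the {\em real} sense, since
\begin{equation*}
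1-\|\z_W\|^2=(\|\z_W\|^2-\|\z_W\|^4)+(1-\|\z_W\|^2)^2,
\end{equation*}
but the last square is not an HSOS. On the other hand, adding the constraints $-|z_i|^2\ge0$ for $i\in[n]$ makes \eqref{arch} hold. It does not change $\sim$, because (C2) and (C3) are vacuous for these constraints.
\end{remark}

\section{The worst-case sparse order}\label{order}
We now turn from the blocks to the bounds. Let $k^*(n,d)$ be the least $k\ge1$ such that $\rho^{\ts}_{d,k}=\rho_d$ for every CPOP in $n$ variables with $d_{\min}\le d$. A counting argument makes Theorem \ref{thm-wm} quantitative.

\begin{proposition}\label{prop-upper}
For all $n$ and $d$, we have $k^*(n,d)\le2\binom{n+d}{n}$.
\end{proposition}
\begin{proof}
Let $N=\binom{n+d}{n}$. The chain $P_d^{(1)}\subseteq P_d^{(3)}\subseteq\cdots\subseteq P_d^{(2N+1)}$ consists of $N+1$ equivalence relations on a set of size $N$. So $P_d^{(k)}=P_d^{(k+2)}$ for some $k\le2N-1$, and \eqref{sandwich} gives $\CC_d^{(k)}=\CC_d^{(k+1)}$. Hence no graph changes after round $k+1\le2N$, and Theorem \ref{thm-wm} applies.
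\end{proof}

This crude bound has the right order in $d$, even for problems covered by Theorem \ref{thm-phase}. For integers $n\ge1$ and $D\ge2$, consider
\begin{equation}\label{slow}
\begin{cases}
\inf_{\z\in\C^n}&f=\frac12(z_1+\bar{z}_1)(|z_n|^{2D}-1)\\
\textrm{s.t.}&h_1=1-|z_1|^2=0,\\
&h_i=|z_{i-1}|^{2D}-|z_i|^2=0,\quad i=2,\ldots,n.
\end{cases}
\end{equation}
The feasible set is the torus $|z_1|=\cdots=|z_n|=1$, the optimum is $0$, and $d_{\min}=D+1$.

\begin{theorem}\label{thm-slow}
Consider CPOP \eqref{slow} and let $d^*\coloneqq n(D-1)+2$. The following hold:
\begin{enumerate}
\item[(i)] The constraints are Archimedean, and $\rho_d=0$ for all $d\ge d^*$.
\item[(ii)] If $k\ge1$ and $2k+2\le D^n$, then $\rho^{\ts}_{d,k}\le-2$ for all $d\ge d_{\min}$, with equality for $d\ge d^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i). Start from $\bz\in\N^n$ and count to $D^n$ in base $D$. That is, repeat the following $D^n$ times: add $\e_1$, and then, as long as some coordinate $i<n$ equals $D$, replace $D\e_i$ by $\e_{i+1}$. This produces a sequence $\bz=\bmu_0,\bmu_1,\ldots,\bmu_T=D\e_n$ that passes through every $\e_i$. All coordinates are at most $D-1$ before each addition, and a carry lowers the degree. So $|\bmu_t|\le d^*-1$ for all $t$. Consecutive terms have the form $\bmu_t=\bnu+\ba$ and $\bmu_{t+1}=\bnu+\ba'$, where $\bnu\in\N^n$ and $h_i=|\z^{\ba}|^2-|\z^{\ba'}|^2$ for some $i$. Thus
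\begin{equation}\label{step}
|\z^{\bmu_t}|^2-|\z^{\bmu_{t+1}}|^2=|\z^{\bnu}|^2h_i.
\end{equation}
Telescoping expresses each $1-|z_i|^2$ as a sum of such terms, which gives \eqref{arch} with $R=n$.

Let $d\ge d^*$ and let $\y$ be feasible for \eqref{dense}. The localizing matrices of $h_i$ and $-h_i$ are both PSD, so they vanish. They have rows indexed by $\bnu$ and $\bnu+\e_1$, because $|\bnu|+1+\max\{|\ba|,|\ba'|\}\le d^*$. The entry at $(\bnu+\e_1,\bnu)$ shows that $y_{\bmu_t+\e_1,\bmu_t}$ does not depend on $t$. Therefore
\begin{equation}\label{value}
L_{\y}(f)=\Re(y_{D\e_n+\e_1,D\e_n})-\Re(y_{\e_1,\bz})
\end{equation}
is zero. Since \eqref{slow} is feasible, so is \eqref{dense}, and $\rho_d=0$.

(ii). Define the weight $\omega(\b)\coloneqq\sum_{i=1}^nD^{i-1}\beta_i$, and for $0\le r\le k$ let
\begin{equation*}
U_r\coloneqq\{\b\mid\omega(\b)\le r+1\},\qquad V_r\coloneqq\{\b\mid\omega(\b)\ge D^n-r\}.
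\end{equation*}
These two sets are disjoint because $2r+2\le D^n$. We prove by induction on $r$ that every off-diagonal pair in $\CC_d^{(r)}$ lies in $U_r\times U_r$ or in $V_r\times V_r$.

For $r=0$, the off-diagonal pairs come from $f$, and have weights $0,1$ or $D^n,D^n+1$. Let $r\ge1$. Each of the polynomials $g_j\in\{1,\pm h_1,\ldots,\pm h_n\}$ has only diagonal terms, and there is a number $\omega_j$ with $\omega(\ba)\in\{\omega_j,\omega_j+1\}$ for all $\ba\in\E_j$. By \eqref{edge} and the induction hypothesis, the two ends of an edge of $F_{d,j}^{(r)}$ either both have weight at most $r-\omega_j$, or both have weight at least $D^n-r-\omega_j$. These ranges are disjoint, so each block $K$ of $G_{d,j}^{(r)}$ with more than one element lies within one of them. Consequently,
\begin{equation}\label{side}
K+\E_j\subseteq U_r\quad\textrm{or}\quad K+\E_j\subseteq V_r.
\end{equation}
By \eqref{supp}, this completes the induction.

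Now set $\varepsilon(\b)\coloneqq(-1)^{\beta_1}$ for $\b\in V_k$ and $\varepsilon(\b)\coloneqq1$ otherwise, and let $y_{\b,\g}\coloneqq\varepsilon(\b)\varepsilon(\g)$. Then $y_{\bz,\bz}=1$ and $\M_d(\y)\succeq0$. The entry at $(\b,\g)$ of the localizing matrix of a constraint $g_j=|\z^{\ba}|^2-|\z^{\ba'}|^2$ is
\begin{equation*}
\varepsilon(\b+\ba)\varepsilon(\g+\ba)-\varepsilon(\b+\ba')\varepsilon(\g+\ba').
\end{equation*}
It vanishes if $\b=\g$. It also vanishes if $\{\b,\g\}$ is an edge of $G_{d,j}^{(k)}$, since by \eqref{side} the two products are then both $1$ or both $(-1)^{\beta_1+\gamma_1}$. So the zero matrix is a PSD completion, and $\y$ is feasible for the sparse relaxation. As $\bz,\e_1\in U_k$ and $D\e_n,D\e_n+\e_1\in V_k$, formula \eqref{value} gives $L_{\y}(f)=-2$.

Finally, let $d\ge d^*$ and let $\y$ be any feasible point of the sparse relaxation. The diagonal entries of the localizing matrices still vanish. By \eqref{step}, both $y_{\bmu_t,\bmu_t}$ and $y_{\bmu_t+\e_1,\bmu_t+\e_1}$ are independent of $t$. Since $\bmu_0=\bz$ and $\bmu_1=\e_1$, they all equal $1$. The pairs $\{\bz,\e_1\}$ and $\{D\e_n,D\e_n+\e_1\}$ are edges of $G_{d,0}^{(k)}$, so the two moments in \eqref{value} have modulus at most $1$. Hence $L_{\y}(f)\ge-2$.
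\end{proof}

\begin{example}
For $D=2$, problem \eqref{slow} has $n$ binomial equality constraints of degree at most four and an objective of degree five with four terms. The dense relaxation of order $n+2$ is exact. Yet $\rho^{\ts}_{d,k}\le-2$ for all $k<2^{n-1}$, however large $d$ is.
\end{example}

\begin{corollary}\label{cor-order}
For all $n\ge1$ and $d\ge n+2$,
\begin{equation*}
\left\lfloor\frac12\left\lceil\frac{d-1}{n}\right\rceil^n\right\rfloor\le k^*(n,d)\le2\binom{n+d}{n}.
\end{equation*}
In particular, $k^*(n,d)=\Theta(d^n)$ for fixed $n$, and $k^*(n,n+2)=2^{\Theta(n)}$.
\end{corollary}
\begin{proof}
The upper bound is Proposition \ref{prop-upper}. For the lower bound, take $D=\lceil(d-1)/n\rceil$, so that $D\ge2$ and $d^*\le d$. By Theorem \ref{thm-slow}, we have $\rho^{\ts}_{d,k}<\rho_d$ whenever $1\le k<\lfloor D^n/2\rfloor$.
\end{proof}

\begin{remark}\label{rem-chordal}
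Theorem \ref{thm-slow} holds for all chordal extensions that add edges only inside connected components. By induction on $k$, such extensions produce subgraphs of the graphs used above, so the sequence $\y$ constructed in the proof remains feasible. The proof of $\rho^{\ts}_{d,k}\ge-2$ uses only diagonal entries and edges that come from $\A$.
\end{remark}

\section{Conclusions}\label{cons}
We have determined how far two structural results of \cite{WM} can be improved when the maximal chordal extension is used. The refinement of the sign symmetry partition becomes an exact description of the limiting blocks by phase symmetries under the assumptions of Theorem \ref{thm-phase}. Without these assumptions there is in general no computable description, even for compact feasible sets and blocks of size at most four. Finite convergence in the sparse order takes $O(d^n)$ rounds for fixed $n$, and this cannot be improved.

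The undecidability theorem concerns the block structure and not the optimal values. We do not know whether it extends to quadratically constrained quadratic programs or to smallest chordal extensions. The lower bound on the sparse order uses constraints that bound $\|\z\|$ only implicitly, and we do not claim it for problems with an explicit ball constraint on all variables.

\end{document}
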